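# Exact Rates and Optimal Reweighting for Monte Carlo with Kernel Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel Monte Carlo filter predicts by moving each point of a signed weighted sample through the state-transition model. Kanagawa et al. (2013) proved that this step preserves the convergence rate of the kernel mean if the transition satisfies a tensor-product smoothness condition and the squared weights decay fast enough. We remove the smoothness condition and determine the worst-case error of the step, up to constants, for all bounded kernels and measurable transitions. This yields a necessary and sufficient condition for each rate. It also shows that, with Gaussian kernels and additive noise, every non-affine drift can make the step inconsistent. We then improve on the exact rate by reweighting once before sampling. If the state distribution has a square-integrable density with respect to a reference distribution, the reweighted step is consistent for every transition, with no condition on the input weights. On classes of smooth densities it is minimax optimal up to constants for each transition separately, although its weights do not depend on the transition.

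## 1 Introduction

A filter for a state-space model alternates between prediction, which applies the state-transition model, and correction, which incorporates an observation. The kernel Monte Carlo filter (KMCF) of Kanagawa et al. (2013) is designed for transitions that can be simulated and observation models known only through examples. It represents a distribution $P$ by its kernel mean $m_P$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_X$. The estimate of $m_P$ has the form $\hat m_P=\sum_{i=1}^n\alpha_ik_X(\cdot,X_i)$, with weights of either sign.

**The Sampling Theorem.** To predict, KMCF draws $Y_i\sim p(\cdot|X_i)$ and keeps the weights. The justification is Theorem 1 of Kanagawa et al. (2013). Suppose that, for some $c\ge b>0$,

$$\mathbb E\|\hat m_P-m_P\|^2=O(n^{-2b}),\qquad \mathbb E\sum_{i=1}^n\alpha_i^2=O(n^{-2c}).\tag{1}$$

Suppose also that

$$\theta(x,x'):=\iint k_Y(y,y')\,p(dy|x)\,p(dy'|x')$$

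belongs to $\mathcal H_X\otimes\mathcal H_X$. The theorem states that the predicted kernel mean then has mean squared error $O(n^{-2b})$.

**Less Regular Transitions.** The condition on $\theta$ excludes basic models. With Gaussian kernels on $\mathbb R^d$ it fails for every transition with additive noise, including the linear Gaussian one (Proposition 2). Kanagawa et al. (2013) suggested replacing it by Sobolev or Besov smoothness. Later work gave upper bounds under weaker smoothness for a single integrand (Kanagawa et al., 2016b) and for smooth deterministic maps with Matérn kernels (Simon-Gabriel et al., 2016). We ask what the error is for a general transition, and whether another prediction step can do better.

**Contributions.** First, we find the exact worst-case error of the sampling step under (1), both for arbitrary points (Theorem 1) and for i.i.d. points (Theorem 2). We attach to the transition an order $\tau\in[0,1]$. The root mean squared error is $O(n^{-\gamma})$ for all inputs, with

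$$\gamma=\tau b-(1-\tau)\left(\tfrac12-c\right),\tag{2}$$

if and only if the transition has order $\tau$. The hypothesis of Kanagawa et al. (2013) is strictly stronger than $\tau=1$. The expression (2) already occurs in the two upper bounds cited above. Its validity for general transitions and the converse are the new parts.

Second, we show that the loss in (2) can be reduced. If $P$ has a density of smoothness $s\ge0$ with respect to a reference distribution, a spectral reweighting before sampling gives

$$\gamma=\tau b+(1-\tau)\frac{bs}{1+s},\tag{3}$$

with no assumption on the weights (Theorem 3). For $\tau<1$, this exceeds (2) whenever $s>0$ or $c<1/2$. For $s>0$ it is positive for every measurable transition. Under the conditions of Theorem 4, no procedure improves on the reweighted step by more than a constant factor, even one designed for the given transition and allowed unlimited simulation.

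Section 2 fixes notation. Section 3 treats the original step and Section 4 the reweighted one. Section 5 discusses related work, and Section 6 gives examples. The proofs are in the appendices.

## 2 RKHS Embeddings

**Kernel Mean.** Let $k_X$ and $k_Y$ be bounded measurable positive definite kernels on measurable spaces $\mathcal X$ and $\mathcal Y$, scaled to be at most $1$ on the diagonal. We take their RKHSs $\mathcal H_X,\mathcal H_Y$ to be separable. (Theorem 1 and Corollary 1 do not need separability if the integrals are read weakly.) A *transition* is any Markov kernel $p(dy|x)$ from $\mathcal X$ to $\mathcal Y$. Put

$$\phi(x)=k_X(\cdot,x),\qquad \psi(x)=\int k_Y(\cdot,y)\,p(dy|x),$$

so that $\theta(x,x')=\langle\psi(x),\psi(x')\rangle$. For a finite signed measure $\mu$, write

$$\Phi\mu=\int\phi\,d\mu,\qquad\Psi\mu=\int\psi\,d\mu,\qquad\|\mu\|_{TV}=|\mu|(\mathcal X).$$

Then $m_P=\Phi P$, and the predictive distribution $P_Y=\int p(\cdot|x)\,dP(x)$ has kernel mean $m_{P_Y}=\Psi P$.

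**Kernel Mean Estimator.** A *weighted sample* is a random family $\{(X_i,\alpha_i)\}_{i=1}^n$ in $\mathcal X\times\mathbb R$, with arbitrary dependence. A sequence of weighted samples is *admissible* if it satisfies (1). We consider $c\le1/2$. Since $\|\hat m_P\|^2\le n\sum_i\alpha_i^2$, a larger $c$ is possible only if $m_P=0$.

**Reference Distribution.** Let $\nu$ be a probability distribution on $\mathcal X$, such as that of the training states. Identifying $f\in L^2(\nu)$ with the measure $f\nu$ makes $\Phi$ and $\Psi$ contractions on $L^2(\nu)$. The adjoint $\Phi^*$ sends $h\in\mathcal H_X$ to its class in $L^2(\nu)$, and $L=\Phi^*\Phi$ is the integral operator of $k_X$.

When $L$ is injective, equivalently when $\mathcal H_X$ is dense in $L^2(\nu)$, define

$$\|f\|_{[s]}=\|L^{-s/2}f\|_{L^2(\nu)},\qquad s\ge0.$$

The value is $+\infty$ outside the range of $L^{s/2}$. Thus $s=0$ corresponds to $L^2(\nu)$ and $s=1$ to $\mathcal H_X$. A norm without a subscript is the relevant Hilbert space norm or operator norm.

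## 3 Exact Error of Monte Carlo with Kernel Means

**Estimator.** Given a weighted sample, draw $Y_i\sim p(\cdot|X_i)$ conditionally independently, and set

$$\hat m_{P_Y}=\sum_{i=1}^n\alpha_ik_Y(\cdot,Y_i).\tag{4}$$

The first condition in (1) controls the RKHS norm of the input error, and the second controls its total variation. Accordingly, define the *amplification function*

$$A(\lambda)=\sup_{\mu\ne0}\frac{\|\Psi\mu\|^2}{\|\Phi\mu\|^2+\lambda\|\mu\|_{TV}^2},\qquad\lambda>0.$$

It depends only on $k_X$ and $\theta$, is nonincreasing, and satisfies $A(\lambda)\le1/\lambda$. In this section we exclude the degenerate case $\theta\equiv0$, so that $A(1)>0$.

The next theorem shows that one value of $A$ determines the worst-case error, whatever the distribution $P$ (the proof is in Appendix A).

**Theorem 1.** *Let $P$ be any distribution and $p$ any transition.*

*(i) For any weighted sample, put $\epsilon^2=\mathbb E\|\hat m_P-m_P\|^2$ and $\eta^2=\mathbb E\sum_i\alpha_i^2$. For every $\lambda>0$,*

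$$\mathbb E\|\hat m_{P_Y}-m_{P_Y}\|^2\le A(\lambda)\{\epsilon^2+2\lambda(1+n\eta^2)\}+\eta^2.$$

*(ii) Let $0<b\le c\le1/2$ and $\lambda_n=n^{-(1+2b-2c)}$. Every admissible sequence satisfies*

$$\mathbb E\|\hat m_{P_Y}-m_{P_Y}\|^2=O\big(n^{-2b}A(\lambda_n)\big).$$

*Conversely, for every $n$ there is a weighted sample with $\mathbb E\|\hat m_P-m_P\|^2\le5n^{-2b}$ and $\sum_i\alpha_i^2\le4n^{-2c}$ such that*

$$\mathbb E\|\hat m_{P_Y}-m_{P_Y}\|^2\ge\tfrac12n^{-2b}A(\lambda_n).$$

We say that $p$ has *order* $\tau\in[0,1]$ if $A(\lambda)=O(\lambda^{\tau-1})$ as $\lambda\to0$. Every transition has order $0$.

**Corollary 1.** *Fix $P$ and $0<b\le c\le1/2$, and let $\gamma$ be given by (2). The mean squared error of (4) is $O(n^{-2\gamma})$ for every admissible sequence if and only if $p$ has order $\tau$. Moreover, the following are equivalent:*

*(a) the mean squared error is $O(n^{-2b})$ for every admissible sequence;*

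*(b) $Kk_X-\theta$ is positive definite for some $K<\infty$;*

*(c) the function $x\mapsto\int g(y)\,p(dy|x)$ belongs to $\mathcal H_X$ for every $g\in\mathcal H_Y$.*

*If $\theta\in\mathcal H_X\otimes\mathcal H_X$, then (b) holds with $K=\|\theta\|_{\mathcal H_X\otimes\mathcal H_X}$.*

**Independent Points.** In KMCF the points $X_i$ are training states, so it is natural to ask how much is gained when they are i.i.d. from $\nu$. The answer is obtained by replacing total variation with the $L^2(\nu)$ norm:

$$A_\nu(\lambda)=\sup_{0\ne f\in L^2(\nu)}\frac{\|\Psi f\|^2}{\|\Phi f\|^2+\lambda\|f\|^2}=\|\Psi(L+\lambda)^{-1/2}\|^2\le A(\lambda).$$

We say that $p$ has *$\nu$-order* $\tau$ if $A_\nu(\lambda)=O(\lambda^{\tau-1})$. Order $\tau$ implies $\nu$-order $\tau$.

**Theorem 2.** *Let $0<b<c\le1/2$, let $X_1,\dots,X_n$ be i.i.d. from $\nu$, and let $P=\rho\nu$ with $\rho\in L^2(\nu)$. Assume $A_\nu(1)>0$. Every admissible choice of weights satisfies*

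$$\|\hat m_{P_Y}-m_{P_Y}\|^2=O_p\big(n^{-2b}A_\nu(\lambda_n)\big).$$

*For some admissible choice, the left side is at least $\frac14n^{-2b}A_\nu(\lambda_n)$ with probability tending to one.*

The proof is in Appendix B. If $A_\nu(\lambda)\asymp\lambda^{\tau-1}$, the exponent is only $\tau b$ even for i.i.d. points and $c=1/2$. A large effective sample size is therefore not enough to obtain a better rate.

## 4 Reweighted Prediction

Let $U_1,\dots,U_n$ be i.i.d. from $\nu$. They may be fresh draws or i.i.d. training states, and $\hat m_P$ may depend on them in any way. Throughout this section, $L$ is injective and $P=\rho\nu$ with $\rho\in L^2(\nu)$.

**Reweighting Step.** We use $\hat m_P$ to estimate the importance weights $\rho(U_i)/n$ by spectral cut-off. We then sample as before.

---

**Algorithm 1** Reweighted prediction

1. **Input:** $\hat m_P$, points $U_1,\dots,U_n$, and a threshold $\lambda>0$.
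2. Compute orthonormal eigenvectors $\mathbf e_j$ and eigenvalues $g_j$ of $G=(k_X(U_i,U_l))_{i,l}$.
3. Set $\bar m=\hat m_P/\max(1,\|\hat m_P\|)$ and $\mathbf m=(\bar m(U_i))_{i=1}^n$.
4. Set $w=\sum_{j:\,g_j\ge n\lambda}g_j^{-1}\mathbf e_j\mathbf e_j^T\mathbf m$.
5. Draw $Y_i\sim p(\cdot|U_i)$ conditionally independently.
6. **Output:** $\check m_{P_Y}=\sum_{i=1}^nw_ik_Y(\cdot,Y_i)$.

---

Like (4), the algorithm calls the simulator $n$ times. If the points are reused, the eigendecomposition is needed only once, and each later step costs $O(n^2)$ for an input with $n$ terms.

**Theorem 3.** *Suppose $\mathbb E\|\hat m_P-m_P\|^2\le Kn^{-2b}$ with $0<b\le1/2$.*

*(i) If $\lambda\to0$ and $n^{2b}\lambda\to\infty$, then $\mathbb E\|\check m_{P_Y}-m_{P_Y}\|^2\to0$ uniformly over all transitions.*

*(ii) Let $\|\rho\|_{[s]}\le R$ with $s\ge0$, and take $\lambda=n^{-2b/(1+s)}$. If $(b,s)\ne(1/2,0)$, then for every transition and every $n$,*

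$$\mathbb E\sum_iw_i^2\le\frac Cn,\qquad\mathbb E\|\check m_{P_Y}-m_{P_Y}\|^2\le Cn^{-2b}\{1+A_\nu(\lambda)\},$$

*where $C$ depends only on $K,R,b,s$. For $(b,s)=(1/2,0)$ the same holds with $A$ in place of $A_\nu$.*

The proof is in Appendix C. If $A_\nu(\lambda)=O(\lambda^{\tau-1})$, the displayed bound is $O(n^{-2b(s+\tau)/(1+s)})$, which is (3). As $s$ grows, the exponent (3) approaches the input exponent $b$ for every measurable transition.

**Optimality.** We now fix the transition and compare Algorithm 1 with the best procedure for it. Consider all distributions $P=\rho\nu$ with $\|\rho\|_{[s]}\le R$, together with all inputs satisfying $\mathbb E\|\hat m_P-m_P\|^2\le4n^{-2b}$. An input consists of a weighted sample and the i.i.d. points $U_i$, with any joint law.

Let $\mathcal R_n(p)$ be the supremum, over this class, of the mean squared error of Algorithm 1 with $\lambda=n^{-2b/(1+s)}$. Let $\mathcal M_n(p)$ be the infimum of the same supremum over all randomized procedures that map the input to $\mathcal H_Y$. These procedures may use exact knowledge of $p$ and $\nu$. Finally, put

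$$V_n(p)=\sup_{0<\|f\|_{[s]}<\infty}\frac{\|\Psi f\|}{\|\Phi f\|+n^{-b}\|f\|_{[s]}}.$$

**Theorem 4.** *Let $0<b<1/2$ and $s>0$. Assume that $\|1\|_{[1]}<\infty$, that $\|1\|_{[s]}<R$, and that for some $D\ge1$,*

$$\|f\|_{L^\infty(\nu)}\le D\|f\|_{[s]}\quad\text{for all }f.\tag{5}$$

*Then, with constants independent of both $n$ and $p$,*

$$\mathcal R_n(p)+n^{-2b}\ \asymp\ \mathcal M_n(p)+n^{-2b}\ \asymp\ n^{-2b}\{1+V_n(p)^2\}.$$

*For each fixed $p$ such that $\psi$ is not $\nu$-a.e. constant, $\mathcal R_n(p)\asymp\mathcal M_n(p)$.*

The proof is in Appendix D. One vector of weights is thus optimal for all transitions at once.

Condition (5) is automatic for $s\ge1$, because $k_X$ is bounded. For $s=1$ the theorem therefore applies whenever $\mathcal H_X$ contains the constants and $R$ is large enough. For a translation-invariant Sobolev kernel of order $r$ on the $d$-dimensional torus with uniform $\nu$, it applies to every $s>d/(2r)$.

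## 5 Related Work

The journal version of KMCF (Kanagawa et al., 2016a) retains the condition $\theta\in\mathcal H_X\otimes\mathcal H_X$ and adds resampling by kernel herding to control the squared weights. The exponent (2) is due to Kanagawa et al. (2016b), who bound the quadrature error of an integrand in a power of the RKHS or in a Sobolev space. Simon-Gabriel et al. (2016) obtain it, up to logarithms, for smooth deterministic maps and Matérn kernels. Our Lemma B1 is an operator version of their splitting of an integrand into an RKHS part and a remainder. The lower bound in Theorem 1 uses Maurey's sampling argument (Pisier, 1981).

Condition (c) of Corollary 1 is a familiar assumption for conditional embeddings (Song et al., 2009). Its equivalence with (b) is a form of the inclusion theorem of Aronszajn (1950). The duality between bounds on a Markov operator and bounds on the associated probability metric is also standard; see Kachaiev et al. (2026).

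Estimating importance weights from a kernel mean is an established idea (Kanamori et al., 2012; Yu and Szepesvári, 2012), and it forms the first stage of kernel Bayes' rule (Fukumizu et al., 2013; Xu et al., 2022). The closest result to Theorem 3 is that of Fukumizu et al. (2013). For ridge weights, $s\ge1$ and $\theta\in\mathcal H_X\otimes\mathcal H_X$, they obtain the exponent $b\min\{2/3,\,s/(1+s)\}$ in probability. Under those assumptions Theorem 3 gives $b$.

Exponents of the form (3) are classical for functionals of the solution of an inverse problem with a known operator (Mathé and Pereverzev, 2002). The quantity $V_n$ is a modulus of continuity in the sense of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). Theorem 4 shows that this modulus is attained for all transitions simultaneously when $\nu$ and $p$ are available only through $n$ draws. Its proof uses perturbation methods from spectral regression (Bauer et al., 2007) and the embedding condition (5) of Fischer and Steinwart (2020).

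For deterministic dynamics, invariance of a Gaussian RKHS is known to force an affine map (Gonzalez et al., 2021; Colbrook et al., 2026). Proposition 2(iii) allows arbitrary additive noise and excludes every positive order, whereas invariance corresponds to order $1$. Proposition 2(ii) is a standard Gaussian calculation; Philipp et al. (2024) study its counterpart for linear diffusions.

## 6 Examples

The two propositions below are proved in Appendix E.

### 6.1 Sobolev kernels

Let $\mathcal X=\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $k_X$ be translation invariant, with Fourier coefficients comparable to $(1+|j|)^{-2r}$, where $r>d/2$. In this setting we can carry out, sharply, the Besov extension suggested by Kanagawa et al. (2013).

**Proposition 1.** *Let $2\le q\le\infty$, $d/q<\beta<r$ and $\beta\ne2r/q$. If $\theta$ is continuous and belongs to $B^{2\beta}_{q,\infty}(\mathbb T^{2d})$, then $p$ has order*

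$$\tau=\min\left\{\frac\beta r,\ \frac{\beta-d/q}{r-d/2}\right\}.$$

*There are a transition and a characteristic kernel $k_Y$ that satisfy the hypothesis and have $A(\lambda)\asymp\lambda^{\tau-1}$.*

**A Switching Model.** Let $d=1$ and let $\nu$ be uniform. Suppose $p(\cdot|x)$ equals one distribution on $[0,1/2)$ and another, with a different kernel mean, on $[1/2,1)$. Then $\psi$ is a constant plus a square wave times a nonzero vector. The square wave has Fourier coefficients of size $1/|j|$ at odd $j$, and the others vanish. Hence

$$A_\nu(\lambda)\asymp\sum_{j\ge1\text{ odd}}\frac{j^{-2}}{j^{-2r}+\lambda}\asymp\lambda^{1/(2r)-1},\qquad V_n^2\asymp\sum_{j\ge1\text{ odd}}\frac{j^{-2}}{j^{-2r}+n^{-2b}j^{2rs}}.$$

Take $r=s=1$ and $b=1/5$. Theorems 2–4 give the following worst-case orders.

| Prediction step | Squared error |
|---|---|
| Estimator (4), i.i.d. points, $c=1/4$ | $n^{1/20}$ |
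| Estimator (4), i.i.d. points, $c=1/2$ | $n^{-1/5}$ |
| Algorithm 1, any input weights | $n^{-3/10}$ |
| Best procedure that knows $p$ and $\nu$ | $n^{-3/10}$ |

### 6.2 Gaussian kernels

Let $k_X$ and $k_Y$ be Gaussian kernels $\exp(-\|\cdot-\cdot\|^2/2\sigma^2)$ on $\mathbb R^d$ and $\mathbb R^{d'}$, with bandwidths $\sigma_X$ and $\sigma_Y$. Let $p(\cdot|x)$ be the law of $f(x)+\xi$, where $f$ is Borel and the law of $\xi$ does not depend on $x$.

**Proposition 2.** *(i) The function $\theta$ never belongs to $\mathcal H_X\otimes\mathcal H_X$.*

*(ii) Let $f(x)=Fx+f_0$, $\xi\sim\mathcal N(0,\Sigma)$ and $W=F^T(\sigma_Y^2I+2\Sigma)^{-1}F$. If $0\prec W\preceq\sigma_X^{-2}I$, then $p$ has order $1$.*

*(iii) If $f$ is not affine, then $p$ has no positive order, whatever the law of $\xi$.*

Part (ii) covers the transition of SSM1 and SSM2 in Kanagawa et al. (2013). There $\sigma_X=\sigma_Y=\sigma$ and $W=0.81/(\sigma^2+0.5)$, so the rate is preserved at every bandwidth.

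For a non-affine drift, part (iii) and Corollary 1 show that (4) guarantees no polynomial rate when $c=1/2$. When $c<1/2$, choose $\tau>0$ to make (2) vanish. It follows that some admissible sequence has unbounded mean squared error, however smooth $f$ is.

Reweighting restores a polynomial rate. For example, let $\nu=\mathcal N(0,v_0I)$ and $P=\mathcal N(m,vI)$ with $\sigma_X^2/2\le v<v_0$. Then $\rho$ is a Gaussian function with variance parameter greater than $\sigma_X^2/2$, so it lies in $\mathcal H_X$. Theorem 3 with $s=1$ gives mean squared error $O(n^{-b})$ for every Borel drift and every noise law.

## 7 Conclusion

We have determined the worst-case error of Monte Carlo prediction with signed kernel means, with no smoothness assumption on the transition. We have also shown that one reweighting improves this error and is minimax optimal for each transition on classes of smooth densities.

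The results concern the prediction step and do not give a rate for the complete filter. The threshold in Algorithm 1 uses $b$ and $s$, and we have not studied how to select it from data. The endpoints $b=c$ in Theorem 2 and $b=1/2$ in Theorem 4 are not covered.

## Appendix A. Proofs of Theorem 1 and Corollary 1.

*Proof of Theorem 1.* Put $\hat P=\sum_i\alpha_i\delta_{X_i}$. Given the weighted sample, the vectors $k_Y(\cdot,Y_i)-\psi(X_i)$ are independent and centered, with second moments at most $1$. Therefore $\mathbb E\|\hat m_{P_Y}-\Psi\hat P\|^2\le\eta^2$, and

$$\mathbb E\|\hat m_{P_Y}-m_{P_Y}\|^2\le\mathbb E\|\Psi(\hat P-P)\|^2+\eta^2.\tag{A1}$$

Apply the definition of $A$ to $\hat P-P$ and use $\|\hat P-P\|_{TV}^2\le2+2n\sum_i\alpha_i^2$. This proves (i). The upper bound in (ii) follows because $\lambda_n\le\lambda_nn^{1-2c}=n^{-2b}$, $n^{-2c}\le n^{-2b}$ and $A(\lambda_n)\ge A(1)>0$.

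For the converse, by homogeneity we can choose $\mu$ with

$$\|\Phi\mu\|^2+\lambda_n\|\mu\|_{TV}^2=n^{-2b},\qquad\|\Psi\mu\|^2\ge\tfrac12n^{-2b}A(\lambda_n).$$

Then $M:=1+\|\mu\|_{TV}\le2n^{1/2-c}$. Let $\pi=(P+|\mu|)/M$, and let $h=d(P+\mu)/d\pi$, chosen so that $|h|\le M$. Draw $X_i$ i.i.d. from $\pi$ and put $\alpha_i=h(X_i)/n$.

We have $\sum_i\alpha_i^2\le M^2/n\le4n^{-2c}$. The estimator $\hat m_P$ is an average of i.i.d. vectors of norm at most $M$ and mean $m_P+\Phi\mu$. Hence

$$\mathbb E\|\hat m_P-m_P\|^2\le\|\Phi\mu\|^2+M^2/n\le5n^{-2b}.$$

Finally, $\hat m_{P_Y}$ has mean $m_{P_Y}+\Psi\mu$, so its mean squared error is at least $\|\Psi\mu\|^2$. ∎

*Proof of Corollary 1.* We have $n^{-2b}\lambda_n^{\tau-1}=n^{-2\gamma}$. By Theorem 1, the asserted rate holds for all admissible sequences exactly when $A(\lambda_n)=O(\lambda_n^{\tau-1})$. This is equivalent to order $\tau$, because $A$ is monotone, $\lambda_n\downarrow0$, and $\lambda_n/\lambda_{n+1}$ is bounded. In particular, (a) means that $A$ is bounded.

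If $A\le K$, letting $\lambda\to0$ gives $\|\Psi\mu\|^2\le K\|\Phi\mu\|^2$. For finitely supported $\mu$, this is (b).

Write $Tg(x)=\langle g,\psi(x)\rangle$. Under (b),

$$\Big|\sum_ia_iTg(x_i)\Big|\le\sqrt K\,\|g\|\,\Big\|\sum_ia_i\phi(x_i)\Big\|.$$

Thus $\phi(x)\mapsto Tg(x)$ extends to a bounded linear functional on $\mathcal H_X$. Its Riesz representative is $Tg$, which proves (c).

Under (c), the map $T:\mathcal H_Y\to\mathcal H_X$ has a closed graph, since norm convergence in an RKHS implies pointwise convergence. It is therefore bounded, and

$$\|\Psi\mu\|=\sup_{\|g\|\le1}\int Tg\,d\mu\le\|T\|\,\|\Phi\mu\|.$$

So $A$ is bounded.

For the last assertion, put $h=\sum_ia_i\phi(x_i)$. Then $\sum_{i,j}a_ia_j\theta(x_i,x_j)=\langle\theta,h\otimes h\rangle\le\|\theta\|\|h\|^2$. ∎

## Appendix B. Proof of Theorem 2.

The following notation is also used in Appendices C and D. Let $U_1,\dots,U_n$ be i.i.d. from $\nu$, and equip $\mathbb R^n$ with the norm $\|a\|_n^2=n^{-1}\sum_ia_i^2$. Define the contractions

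$$\hat\Phi a=\frac1n\sum_ia_i\phi(U_i),\qquad\hat\Psi a=\frac1n\sum_ia_i\psi(U_i).$$

Then $\hat\Phi^*h=(h(U_i))_i$ and $\hat L:=\hat\Phi^*\hat\Phi=G/n$. Put

$$|a|_\lambda^2=\|\hat\Phi a\|^2+\lambda\|a\|_n^2=\|(\hat L+\lambda)^{1/2}a\|_n^2.$$

For $f\in L^2(\nu)$, let $\mathbf f=(f(U_i))_i$. By independence,

$$\mathbb E\|\hat\Phi\mathbf f-\Phi f\|^2\le\frac{\|f\|^2}n,\qquad\mathbb E\|\hat\Psi\mathbf f-\Psi f\|^2\le\frac{\|f\|^2}n.\tag{B1}$$

We use Lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces, with deviation level $1$. It states that if $\xi_i$ are i.i.d., $\|\xi_1\|\le M$ almost surely, and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$, then

$$\Pr\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|\ge1\Big)\le4n^2e^{-n/(24M^2)}.\tag{B2}$$

**Lemma B1.** *For each $\lambda>0$, with probability at least $1-4n^2e^{-n\lambda/48}$,*

$$\|\hat\Psi a\|^2\le3\{1+A_\nu(\lambda)\}\,|a|_\lambda^2\quad\text{for all }a\in\mathbb R^n.$$

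*Proof.* Write $A_0=A_\nu(\lambda)$ and $B=\Psi(L+\lambda)^{-1}\Phi^*$. Then $\|B\|\le\sqrt{A_0}$, so the remainder $r(x)=\psi(x)-B\phi(x)$ satisfies $\|r(x)\|^2\le2(1+A_0)$.

The operator $\Gamma f=\int fr\,d\nu$ equals $\Psi-B\Phi=\lambda\Psi(L+\lambda)^{-1}$. Consequently

$$\|\mathbb E\,r(U_1)\otimes r(U_1)\|=\|\Gamma\Gamma^*\|\le\lambda A_0.$$

Apply (B2) to $\xi_i=r(U_i)/\sqrt{\lambda(1+A_0)}$, with $M^2=2/\lambda$. With the stated probability, $\|n^{-1}\sum_ir(U_i)\otimes r(U_i)\|\le2\lambda(1+A_0)$. On that event, for all $a$,

$$\|\hat\Psi a\|\le\|B\hat\Phi a\|+\Big\|\frac1n\sum_ia_ir(U_i)\Big\|\le\sqrt{A_0}\,\|\hat\Phi a\|+\sqrt{2\lambda(1+A_0)}\,\|a\|_n.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.* Take $U_i=X_i$ and $a=n\alpha-\boldsymbol\rho$. By (1) and (B1), $\mathbb E\|\hat\Phi a\|^2=O(n^{-2b})$ and $\mathbb E\|a\|_n^2=O(n^{1-2c})$. Thus $\mathbb E|a|_{\lambda_n}^2=O(n^{-2b})$.

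The conditional variance bound of Appendix A and (B1) give

$$\|\hat m_{P_Y}-m_{P_Y}-\hat\Psi a\|=O_p(n^{-c}).$$

Since $n\lambda_n=n^{2(c-b)}$, the event in Lemma B1 has probability tending to one. The upper bound follows.

For the lower bound, choose $f_n$ with

$$\|\Phi f_n\|^2+\lambda_n\|f_n\|^2=n^{-2b},\qquad\|\Psi f_n\|^2\ge\tfrac12n^{-2b}A_\nu(\lambda_n),$$

and put $\alpha_i=(\rho+f_n)(X_i)/n$. Since $\|\rho+f_n\|^2=O(n^{1-2c})$, (B1) shows that these weights are admissible. Together with the conditional variance bound, it also gives

$$\|\hat m_{P_Y}-m_{P_Y}-\Psi f_n\|=O_p(n^{-c}).$$

As $c>b$ and $A_\nu(\lambda_n)\ge A_\nu(1)>0$, we have $n^{-c}=o(\|\Psi f_n\|)$. This proves the claim. ∎

## Appendix C. Proof of Theorem 3.

Let $\hat\Pi$ be the spectral projection of $\hat L$ for $[\lambda,\infty)$. Inverses next to a spectral projection are taken on its range. The rescaled weights are

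$$v:=nw=\hat L^{-1}\hat\Pi\hat\Phi^*\bar m.$$

The vector $\bar m$ is the projection of $\hat m_P$ onto the unit ball, which contains $m_P$. Therefore

$$\|\bar m-m_P\|\le\|\hat m_P-m_P\|,\qquad\|v\|_n\le\lambda^{-1/2}.\tag{C1}$$

Put $Q=\lambda(L+\lambda)^{-1}$ and $\hat Q=\lambda(\hat L+\lambda)^{-1}$. The next lemma controls the part of the true importance weights that the cut-off discards.

**Lemma C1.** *For every integer $\ell\ge1$,*

$$\big(\mathbb E|(I-\hat\Pi)\boldsymbol\rho|_\lambda^2\big)^{1/2}\le2^\ell\Big\{\|(L+\lambda)^{1/2}Q^\ell\rho\|+(\ell+1)\frac{\|\rho\|}{\sqrt n}\Big\}.$$

*Proof.* Let $\rho_j=Q^j\rho$ and $\zeta_j=\Phi\rho_j-\hat\Phi\boldsymbol\rho_j$. The identity $\lambda\rho_{j-1}=\lambda\rho_j+\Phi^*\Phi\rho_j$ holds $\nu$-a.e. Evaluating it at the points $U_i$ gives, almost surely,

$$\lambda\boldsymbol\rho_{j-1}=(\hat L+\lambda)\boldsymbol\rho_j+\hat\Phi^*\zeta_j,\qquad\text{that is,}\qquad\hat Q\boldsymbol\rho_{j-1}=\boldsymbol\rho_j+(\hat L+\lambda)^{-1}\hat\Phi^*\zeta_j.$$

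The last term has $|\cdot|_\lambda$-norm at most $\|\zeta_j\|$, and $\hat Q$ is a contraction in this norm. Iterating,

$$|\hat Q^\ell\boldsymbol\rho|_\lambda\le|\boldsymbol\rho_\ell|_\lambda+\sum_{j=1}^\ell\|\zeta_j\|.$$

By (B1), $\mathbb E\|\zeta_j\|^2\le\|\rho\|^2/n$ and $\mathbb E|\boldsymbol\rho_\ell|_\lambda^2\le\|(L+\lambda)^{1/2}\rho_\ell\|^2+\|\rho\|^2/n$. On the range of $I-\hat\Pi$ the eigenvalues of $\hat Q$ exceed $1/2$, so $|(I-\hat\Pi)\boldsymbol\rho|_\lambda\le2^\ell|\hat Q^\ell\boldsymbol\rho|_\lambda$. Minkowski's inequality gives the result. ∎

*Proof of Theorem 3.* Let $a=v-\boldsymbol\rho$. Then

$$a=\hat L^{-1}\hat\Pi\hat\Phi^*(\bar m-\hat\Phi\boldsymbol\rho)-(I-\hat\Pi)\boldsymbol\rho.$$

The first term has $|\cdot|_\lambda$-norm at most $\sqrt2\,\|\bar m-\hat\Phi\boldsymbol\rho\|$. By (B1), (C1) and Lemma C1,

$$(\mathbb E|a|_\lambda^2)^{1/2}\le C_\ell\big\{(\sqrt K+\|\rho\|)n^{-b}+\|(L+\lambda)^{1/2}Q^\ell\rho\|\big\}.\tag{C2}$$

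As in (A1),

$$\mathbb E\|\check m_{P_Y}-m_{P_Y}\|^2\le\mathbb E\|\hat\Psi v-\Psi\rho\|^2+\mathbb E\sum_iw_i^2,\qquad\mathbb E\sum_iw_i^2\le\frac{2\|\rho\|^2+2\mathbb E\|a\|_n^2}{n}.\tag{C3}$$

By (B1), $\hat\Psi v-\Psi\rho$ differs from $\hat\Psi a$ by a term of mean square at most $\|\rho\|^2/n$.

(i) Take $\ell=1$ and divide (C2) by $\sqrt\lambda$. We have $n^{-b}/\sqrt\lambda\to0$, and $\|Q^{1/2}\rho\|\to0$ because $L$ is injective. Hence $\mathbb E\|a\|_n^2\to0$. The vector $a$ does not involve $p$, and $\|\hat\Psi a\|\le\|a\|_n$. So (C3) tends to zero uniformly in $p$.

(ii) Take $\ell=\lceil(1+s)/2\rceil$. For $y\ge0$,

$$(y+\lambda)^{1/2}y^{s/2}\Big(\frac\lambda{y+\lambda}\Big)^\ell\le\lambda^{(1+s)/2}=n^{-b}.$$

Since $\|\rho\|\le\|\rho\|_{[s]}\le R$, (C2) yields $\mathbb E|a|_\lambda^2\le Cn^{-2b}$. As $\lambda\ge n^{-2b}$, it follows that $\mathbb E\|a\|_n^2\le C$ and $\mathbb E\sum_iw_i^2\le C/n$.

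The event of Lemma B1 contributes at most $Cn^{-2b}\{1+A_\nu(\lambda)\}$ to $\mathbb E\|\hat\Psi v-\Psi\rho\|^2$. By (C1), its complement contributes at most

$$(1+\lambda^{-1/2})^2\,4n^2e^{-n\lambda/48}.$$

This is at most $C/n$ when $(b,s)\ne(1/2,0)$, since $n\lambda$ is then a positive power of $n$.

In the remaining case, apply the definition of $A$ to $n^{-1}\sum_ia_i\delta_{U_i}$, whose total variation is at most $\|a\|_n$. This gives $\|\hat\Psi a\|^2\le A(\lambda)|a|_\lambda^2$ with no exceptional event. ∎

## Appendix D. Proof of Theorem 4.

Write $\epsilon=n^{-b}$ and $V=V_n(p)$. Constants implied by $\lesssim$ are independent of $n$, of $p$, and of the member of the class. Since $\mathcal M_n\le\mathcal R_n$, it suffices to prove

$$\epsilon^2V^2\lesssim\mathcal M_n+\epsilon^2,\qquad\mathcal R_n\lesssim\epsilon^2(1+V^2),$$

together with the final assertion of the theorem.

**Lower Bound.** Take $f$ with $\|\Phi f\|+\epsilon\|f\|_{[s]}=\epsilon$. Its mean $\bar f=\int f\,d\nu$ satisfies

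$$|\bar f|=|\langle L^{1/2}f,L^{-1/2}1\rangle|\le\epsilon\|1\|_{[1]}.$$

Thus $g=f-\bar f$ has mean zero, $\|g\|_{[s]}\lesssim1$ and $\|\Phi g\|\lesssim\epsilon$. By (5) and $\|1\|_{[s]}<R$, there is a constant $\delta>0$, independent of $f$, $n$ and $p$, such that $\rho_\pm=1\pm\delta g$ are probability densities with $\|\rho_\pm\|_{[s]}\le R$, and $\delta\|\Phi g\|\le\epsilon$.

For both densities use the input $X_i=U_i$, $\alpha_i=1/n$. Its mean squared error is at most $1/n+\epsilon^2\le2\epsilon^2$, so both cases belong to the class. The output of any procedure has the same law in the two cases, while the targets differ by $2\delta\Psi g$. The parallelogram identity gives $\mathcal M_n\ge\delta^2\|\Psi g\|^2$. Since $\|\Psi f\|\le\|\Psi g\|+|\bar f|$, taking the supremum over $f$ yields $\epsilon V\lesssim\mathcal M_n^{1/2}+\epsilon$.

Suppose now that $\psi$ is not a.e. constant. Mean-zero functions of finite $[s]$-norm are dense among the mean-zero functions of $L^2(\nu)$, so one of them, $g_0$, has $\Psi g_0\ne0$. The same argument with $1\pm\delta_0\epsilon g_0$, for a small fixed $\delta_0$, gives $\mathcal M_n\ge\delta_0^2\|\Psi g_0\|^2\epsilon^2$. For such a fixed $p$, the additive term $\epsilon^2$ can therefore be absorbed.

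**Upper Bound.** We use three standard facts.

- If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le M$, then $\Pr(\|n^{-1}\sum_i\xi_i\|\ge x)\le2e^{-nx^2/(2M^2)}$ (Pinelis, 1994).
- For bounded positive operators and $0\le t\le1$, $\|S_1^tS_2^t\|\le\|S_1S_2\|^t$ (Cordes, 1987).
- For compact self-adjoint operators and a function $F$ that is Lipschitz on an interval containing their spectra, $\|F(S_1)-F(S_2)\|_{HS}\le\operatorname{Lip}(F)\|S_1-S_2\|_{HS}$. This follows by comparing matrix entries between an eigenbasis of $S_1$ and one of $S_2$.

Let $S=\Phi\Phi^*$ and $\hat S=\hat\Phi\hat\Phi^*$, whose spectra lie in $[0,1]$. Put

$$\kappa=\frac{1+s}2,\qquad\omega=\max(0,1-\kappa),$$

so that $\lambda^\kappa=\epsilon$. The polar decomposition is $\Phi=JL^{1/2}$, with $J$ an isometry. It gives $S=JLJ^*$ and $m_P=S^\kappa u$, where $u=JL^{-s/2}\rho$ and $\|u\|\le R$. Finally, let $Z=1+\|\bar m-m_P\|/\epsilon$, so that $\mathbb EZ^2\le9$.

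*Step 1: concentration.* If $s\le1$, then for $h\in\mathcal H_X$,

$$\|\Phi^*h\|_{[s]}=\|L^\omega J^*h\|\le\|(S+\lambda)^\omega h\|.\tag{D1}$$

Apply (5) and (D1) to $(S+\lambda)^{-\omega}h$, for $h$ in a countable dense set. This shows that $\|(S+\lambda)^{-\omega}\phi(x)\|\le D$ for $\nu$-a.e. $x$. For $s>1$ the same bound holds because $\omega=0$.

Let $\Omega$ be the event on which

$$\|(\hat S-S)(S+\lambda)^{-\omega}\|_{HS}\le\frac\epsilon2,\qquad\|(\hat\Psi\hat\Phi^*-\Psi\Phi^*)(S+\lambda)^{-\omega}\|_{HS}\le\frac\epsilon2.\tag{D2}$$

Each operator is a centered average of i.i.d. rank-one operators of norm at most $D$. Hence $\Pr(\Omega^c)\le4\exp(-n^{1-2b}/(32D^2))$. We work on $\Omega$ until the last paragraph.

*Step 2: the fitted density.* We claim that

$$\|(\hat S+\lambda)^{-\kappa}(S+\lambda)^\kappa\|\lesssim1.\tag{D3}$$

If $s\le1$, (D2) gives $\|(\hat S-S)(S+\lambda)^{-1}\|\le\epsilon\lambda^{-\kappa}/2=1/2$. A Neumann series then gives $\|(S+\lambda)(\hat S+\lambda)^{-1}\|\le2$. By the Cordes inequality,

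$$\|(S+\lambda)^t(\hat S+\lambda)^{-t}\|\le2,\qquad0\le t\le1.\tag{D4}$$

Taking $t=\kappa$ and passing to adjoints proves (D3). If $s>1$, the Lipschitz bound gives $\|(\hat S+\lambda)^\kappa-(S+\lambda)^\kappa\|\lesssim\epsilon=\lambda^\kappa$, and (D3) follows again.

From (D3) and $m_P=S^\kappa u$ we obtain $\|(\hat S+\lambda)^{-\kappa}\bar m\|\lesssim Z$. Let $\Pi$ be the spectral projection of $\hat S$ for $[\lambda,\infty)$, and set

$$\hat h=\hat S^{-1}\Pi\bar m,\qquad\hat u=\hat S^{-\kappa}\Pi\bar m.$$

Then $v=\hat\Phi^*\hat h$ and $\hat h=\hat S^{\kappa-1}\hat u$. Moreover,

$$\|\hat u\|\lesssim Z,\qquad\|\hat S\hat h-\bar m\|=\|(I-\Pi)\bar m\|\lesssim\epsilon Z.$$

We also have

$$\|(S+\lambda)^\omega\hat h\|\lesssim Z.\tag{D5}$$

For $s\le1$ this follows from (D4) with $t=\omega$, because $\hat S+\lambda\preceq2\hat S$ on the range of $\Pi$. For $s>1$ it follows from $\|\hat h\|\le\|\hat u\|$. Combining these bounds with (D2) gives

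$$\|S\hat h-m_P\|\lesssim\epsilon Z,\qquad\|\hat\Psi v-\Psi\Phi^*\hat h\|\lesssim\epsilon Z.\tag{D6}$$

*Step 3: smoothness of the fitted density.* We show that

$$\Phi^*\hat h=f_1+f_2,\qquad\|f_1\|_{[s]}\lesssim Z,\qquad\|f_2\|\lesssim\epsilon Z.\tag{D7}$$

For $s\le1$, take $f_2=0$ and use (D1) and (D5). For $s>1$, define on $[0,1]$

$$F(y)=\begin{cases}y\max(y,\lambda)^{\kappa-2},&1<\kappa<2,\\ y^{\kappa-1},&\kappa\ge2.\end{cases}$$

Then $0\le F(y)\le y^{\kappa-1}$, with equality for $y\ge\lambda$. In particular, $\hat h=F(\hat S)\hat u$.

The Lipschitz constant of $F$ is at most $\lambda^{\kappa-2}$ in the first case and $\kappa-1$ in the second. Since

$$\kappa-2+\frac\kappa s=\frac{(s-1)^2}{2s}\ge0,$$

in both cases $\operatorname{Lip}(F)\lesssim\lambda^{-\kappa/s}=\epsilon^{-1/s}$. By (D2),

$$\hat h=F(S)\hat u+h_2,\qquad\|h_2\|\lesssim\epsilon^{1-1/s}Z.$$

The bound on $F$ gives $\|\Phi^*F(S)\hat u\|_{[s]}=\|L^{1-\kappa}F(L)J^*\hat u\|\le\|\hat u\|$.

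Let $\Pi_0$ be the spectral projection of $L$ for $[0,\epsilon^{2/s})$, and set $f_2=\Pi_0\Phi^*h_2$. Then

$$\|f_2\|\le\epsilon^{1/s}\|h_2\|\lesssim\epsilon Z,\qquad\|(I-\Pi_0)\Phi^*h_2\|_{[s]}\le\epsilon^{1/s-1}\|h_2\|\lesssim Z.$$

This proves (D7).

*Step 4: conclusion.* By (D6) and (D7), $\|\Phi(f_1-\rho)\|\lesssim\epsilon Z$ and $\|f_1-\rho\|_{[s]}\lesssim Z$. The definition of $V$ gives $\|\Psi(f_1-\rho)\|\lesssim\epsilon VZ$. Using (D6) and (D7) once more,

$$\|\hat\Psi v-\Psi\rho\|\lesssim\epsilon(1+V)Z\quad\text{on }\Omega.$$

On $\Omega^c$ this norm is at most $1+\lambda^{-1/2}$, by (C1). Since $b<1/2$, that event contributes $O(1/n)$ to the mean square. Now (C3) and the weight bound of Theorem 3 give $\mathcal R_n\lesssim\epsilon^2(1+V^2)$. ∎

## Appendix E. Proofs of Propositions 1 and 2.

*Proof of Proposition 1.* We use the approximation characterization of Besov spaces (Nikol'skii, 1975). A function belongs to $B^{2\beta}_{q,\infty}(\mathbb T^{2d})$ if and only if it is a sum $\sum_{j\ge0}\theta_j$ of trigonometric polynomials of degree at most $2^j$ in each variable, with $\|\theta_j\|_{L^q}\lesssim2^{-2\beta j}$. When $\beta>d/q$, the sum converges uniformly.

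Let $\delta=\sqrt\lambda\le1$, and suppose $\|\Phi\mu\|\le\delta$ and $\|\mu\|_{TV}\le1$. By homogeneity, it suffices to show that $\|\Psi\mu\|^2\lesssim\delta^{2\tau}$.

Let $\mu_j$ be the de la Vallée Poussin mean of $\mu$ that preserves frequencies up to $2^j$ and has degree at most $2^{j+1}$. Then

$$\|\mu_j\|_{L^1}\lesssim1,\qquad\|\mu_j\|_{L^2}\lesssim\min(\delta2^{jr},2^{jd/2}).$$

For the conjugate exponent $q'\in[1,2]$, the norm $\|\mu_j\|_{L^{q'}}$ is bounded both by $\|\mu_j\|_{L^2}$ and by $\|\mu_j\|_{L^1}^{1-2/q}\|\mu_j\|_{L^2}^{2/q}$. Hölder's inequality gives

$$\|\Psi\mu\|^2=\sum_j\iint\theta_j(x,x')\mu_j(x)\mu_j(x')\,dx\,dx'\lesssim\sum_j\Big[2^{-\beta j}\min\{\delta2^{jr},(\delta2^{jr})^{2/q},2^{jd/q}\}\Big]^2.$$

Split the sum at $2^j=\delta^{-1/r}$ and at $2^j=\delta^{-1/(r-d/2)}$, using the three entries of the minimum in turn. The three series are geometric. The first increases, the last decreases, and the middle one has ratio different from $1$ because $\beta\ne2r/q$. The total is therefore

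$$\lesssim\delta^{2\beta/r}+\delta^{2(\beta-d/q)/(r-d/2)}\lesssim\delta^{2\tau}.$$

For sharpness, let $F_j$ be the product Fejér kernel of degree $2^j$, and put

$$c_j(x)=\cos(2\pi2^jx_1),\qquad g_j=c_{j+1}F_j.$$

Both functions have all their frequencies of size comparable to $2^j$, and both have $L^1$ norm at most $1$. Also $\|g_j\|_{L^2}^2\asymp2^{jd}$ and $\|g_j\|_{L^q}\lesssim2^{jd(1-1/q)}$.

Take $\mathcal Y=\mathcal X$ and $p(\cdot|x)=\delta_x$. Let $k_Y=\theta$ be a normalizing multiple of

$$k_0+\sum_j2^{-2\beta j}c_j\otimes c_j+\sum_j2^{-2(\beta+d-d/q)j}g_j\otimes g_j,$$

where $k_0$ is a smooth characteristic kernel. This kernel is continuous and characteristic, and it belongs to $B^{2\beta}_{q,\infty}$.

For $\mu=c_j\,dx$ we have $\|\Phi\mu\|^2\asymp2^{-2rj}$ and $\|\Psi\mu\|^2\gtrsim2^{-2\beta j}$. For $\mu=g_j\,dx$ we have $\|\Phi\mu\|^2\asymp2^{-(2r-d)j}$ and $\|\Psi\mu\|^2\gtrsim2^{-2(\beta-d/q)j}$. In each case choose $j$ so that $\|\Phi\mu\|^2\asymp\lambda$. The two choices together give $A(\lambda)\gtrsim\lambda^{\tau-1}$. ∎

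*Proof of Proposition 2.* (i) The value $\theta(x,x)$ is a positive constant. However, $\mathcal H_X\otimes\mathcal H_X$ is a Gaussian RKHS on $\mathbb R^{2d}$, and its elements vanish at infinity.

(ii) Gaussian integration shows that $\theta(x,x')$ is proportional to $\exp(-\frac12(x-x')^TW(x-x'))$. Its spectral density is proportional to $\exp(-\frac12\omega^TW^{-1}\omega)$, which is at most $\exp(-\frac12\sigma_X^2\|\omega\|^2)$. Bochner's theorem gives condition (b) of Corollary 1.

(iii) Suppose $p$ has order $\tau>0$. Taking $\lambda=\|\Phi\mu\|^2/\|\mu\|_{TV}^2$ in the definition of $A$ gives

$$\|\Psi\mu\|\le C\|\Phi\mu\|^\tau\|\mu\|_{TV}^{1-\tau}.\tag{E1}$$

A map that is affine on every line is affine, and (E1) applies to measures supported on any line. We may therefore assume $d=1$.

Let $\chi$ be the characteristic function of $\xi$, and choose a ball $B\subset\mathbb R^{d'}$ centered at $0$ on which $|\chi|\ge1/2$. Define $e(x)\in L^2(B;\mathbb C)$ by $e(x)(a)=\exp(ia\cdot f(x))$. If $\Lambda$ is the Gaussian spectral measure of $k_Y$, then

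$$\|\Psi\mu\|^2=\int\Big|\int e^{ia\cdot f(x)}d\mu(x)\Big|^2|\chi(a)|^2\,d\Lambda(a)\ge c_0\Big\|\int e(x)\,d\mu(x)\Big\|_{L^2(B)}^2\tag{E2}$$

for some $c_0>0$. Applying (E1) and (E2) to $\delta_x-\delta_{x'}$ shows that $x\mapsto e(x)$ is continuous.

We next extend $e$ to the complex plane. For real $x_0$ and $\omega$, consider the real and imaginary parts of the measure $\exp(-i\omega x-(x-x_0)^2/2)\,dx$. Their total variations are at most $\sqrt{2\pi}$. The sum of the squared norms of their images under $\Phi$ is a constant times

$$\int\exp\big(-(u-\omega)^2-\sigma_X^2u^2/2\big)\,du,$$

which has Gaussian decay in $\omega$. By (E1) and (E2), the vector

$$H_{x_0}(\omega)=\int e(x)\exp\big(-i\omega x-(x-x_0)^2/2\big)\,dx$$

has norm at most $C\exp(-c_1\omega^2)$, with $C$ and $c_1>0$ independent of $x_0$. By Fourier inversion,

$$e(z)=\frac{\exp((z-x_0)^2/2)}{2\pi}\int H_{x_0}(\omega)\exp(i\omega z)\,d\omega$$

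is an entire $L^2(B)$-valued extension of $e$. By the identity theorem it does not depend on $x_0$. Choosing $x_0=\operatorname{Re}z$ gives

$$\|e(z)\|\le C\exp\big(C(\operatorname{Im}z)^2\big).\tag{E3}$$

Choose $\varphi\in C_c^\infty(B)$ such that the entire function $N(z)=\int_Be(z)(a)\varphi(a)\,da$ is nonzero at $0$. Put $N_j(z)=\int_Be(z)(a)\,\partial_j\varphi(a)\,da$. Integration by parts gives $N_j(x)=-if_j(x)N(x)$ for real $x$. The meromorphic functions $\tilde f_j=iN_j/N$ therefore agree with $f_j$ on a real interval around $0$. By the identity theorem,

$$e(z)=\big(a\mapsto\exp(ia\cdot\tilde f(z))\big)$$

on the connected open set $\{N\ne0\}$.

Integrating over a cap of $B$ shows that the right side has norm at least $c_2\exp(c_2\|\operatorname{Im}\tilde f(z)\|)$ for some $c_2>0$. With (E3), this yields

$$\|\operatorname{Im}\tilde f(z)\|\le C\{1+(\operatorname{Im}z)^2\}.\tag{E4}$$

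The imaginary part of a meromorphic function is unbounded near a pole, so $\tilde f$ is entire. By (E4) and the Borel–Carathéodory inequality, it is a polynomial of degree at most two. Its coefficients are real, since it is real on an interval. A nonzero quadratic term would make $\operatorname{Im}\tilde f(x+i)$ unbounded in $x$, contrary to (E4). Hence $\tilde f$ is affine.

By continuity, $e(x)=(a\mapsto\exp(ia\cdot\tilde f(x)))$ for every real $x$. Therefore $f=\tilde f$, and $f$ is affine. ∎

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404.

Bauer, F., Pereverzev, S., and Rosasco, L. (2007). On regularization algorithms in learning theory. *J. Complexity*, 23:52–72.

Colbrook, M., Moldenhauer, R., Philipp, F. M., Schaller, M., and Worthmann, K. (2026). Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.

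Cordes, H. O. (1987). *Spectral Theory of Linear Differential Operators and Comparison Algebras*. Cambridge University Press.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 21.

Fukumizu, K., Song, L., and Gretton, A. (2013). Kernel Bayes' rule: Bayesian inference with positive definite kernels. *JMLR*, 14:3753–3783.

Gonzalez, E., Abudia, M., Jury, M., Kamalapurkar, R., and Rosenfeld, J. A. (2021). The kernel perspective on dynamic mode decomposition. arXiv:2106.00106.

Kachaiev, O., Brogat-Motte, L., Villa, S., and Rosasco, L. (2026). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.

Kanagawa, M., Nishiyama, Y., Gretton, A., and Fukumizu, K. (2013). Kernel Monte Carlo filter. arXiv:1312.4664, version of December 2013.

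Kanagawa, M., Nishiyama, Y., Gretton, A., and Fukumizu, K. (2016a). Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation*, 28:382–418.

Kanagawa, M., Sriperumbudur, B. K., and Fukumizu, K. (2016b). Convergence guarantees for kernel-based quadrature rules in misspecified settings. In *NIPS*.

Kanamori, T., Suzuki, T., and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 86:335–367.

Mathé, P. and Pereverzev, S. V. (2002). Direct estimation of linear functionals from indirect noisy observations. *J. Complexity*, 18:500–516.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

Nikol'skii, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

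Philipp, F., Schaller, M., Worthmann, K., Peitz, S., and Nüske, F. (2024). Invariance of Gaussian RKHSs under Koopman operators of stochastic differential equations with constant matrix coefficients. arXiv:2405.14429.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

Simon-Gabriel, C.-J., Ścibior, A., Tolstikhin, I., and Schölkopf, B. (2016). Consistent kernel mean estimation for functions of random variables. In *NIPS*.

Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*.

Xu, L., Chen, Y., Doucet, A., and Gretton, A. (2022). Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474.

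Yu, Y. and Szepesvári, C. (2012). Analysis of kernel mean matching under covariate shift. In *ICML*.
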